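# On the set covering polytope: A short proof of the facet criterion for coefficients in {0, 1, 2, 3}

Claude

*Autonomous unpublished manuscript*

Sánchez-García, Sobrón and Vitoriano [7] determined when an inequality in a certain family, with coefficients in {0, 1, 2, 3} and right-hand side 3, defines a facet of a full-dimensional set covering polytope. This note gives a short, self-contained proof of their theorem, with no auxiliary rank theorem and no construction of independent points. The proof applies to every valid inequality with these coefficients and this right-hand side, including facets outside their family.

**Keywords:** set covering polytope, facets, valid inequalities, bipartite graphs

## 1. Introduction

Let $A=(a_{ij})$ be a 0–1 matrix with row set $M=\{1,\dots,m\}$ and column set $N=\{1,\dots,n\}$. A set $X\subseteq N$ **covers** a set of rows if each of those rows has a 1 in some column of $X$. A set that covers $M$ is called a **cover**. For a cost vector $c$, the set covering problem asks for a cheapest cover:

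$$(\mathbf{SC})\qquad \min\{cx \mid Ax\ge 1,\ x\in\{0,1\}^n\}.$$

Its polytope is

$$P_I(A):=\operatorname{conv}\{x\in\{0,1\}^n\mid Ax\ge 1\}.$$

Throughout, $P_I(A)$ is assumed to be full dimensional. An inequality $\alpha x\ge 3$ is *valid* if it holds on $P_I(A)$. A valid inequality *defines a facet* if it holds with equality at $n$ affinely independent points of $P_I(A)$. Only two general facts will be needed.

(1) If $\alpha x\ge3$ is valid, every point of $P_I(A)$ with $\alpha x=3$ is a convex combination of 0–1 points of $P_I(A)$ with $\alpha x=3$.

(2) Points with $\alpha x=3$ are affinely independent exactly when they are linearly independent. Indeed, applying $\alpha$ to a linear dependence shows that its coefficients sum to zero.

Facets with 0–1 coefficients on the left-hand side were studied by Cornuéjols and Sassano [3] and by Sassano [8]. Balas and Ng [1] settled the case of coefficients in $\{0,1,2\}$ and right-hand side 2. Building on their work, Sánchez-García, Sobrón and Vitoriano proved a criterion for right-hand side 3 [7, theorem 3.3], which is the subject of this note. The same coefficients are treated in a working paper of Saxena [9].

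The proof in [7] builds $n$ independent points. Here we look instead at the linear equations satisfied by the face. This is the classical indirect method [6], and propagating such equations along the edges of a graph is an idea found in Chvátal [2] and, for set covering, in [3, 8]. The closest work in method is that of Lamothe, Contardo and Gruson [4, 5]. They characterize set covering facets by *tilting vectors*, which describe the rotations of an inequality about its contact points, and use them to extend several earlier facet conditions. The solutions of system (3.1) below play the same role. No novelty is claimed for these general ideas. I know [4, 5] only from the abstract and cite [9] from memory, so the comparison of proofs in section 4 is with [7], the only proof of the theorem that I have seen.

## 2. Valid inequalities of $P_I(A)$ with coefficients in {0, 1, 2, 3}

Fix a valid inequality $\alpha x\ge3$ with $\alpha\in\{0,1,2,3\}^n$. Write $w(X)=\sum_{j\in X}w_j$ for $w\in\mathbb R^n$ and $X\subseteq N$, and let $e_j$ be the $j$th unit vector. Following [1, 7], put

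$$J_r=\{j\in N\mid \alpha_j=r\},\qquad r=0,1,2,3,$$

$$M(J_0)=\{i\in M\mid a_{ij}=0\text{ for all } j\in J_0\},$$

and, for $q\in J_0$,

$$T(q)=\{i\in M\mid a_{iq}=1,\ a_{ij}=0\text{ for all } j\in J_0\setminus\{q\}\}.$$

Thus $J_0$ leaves exactly the rows $M(J_0)$ uncovered, and $J_0\setminus\{q\}$ leaves exactly the rows $M(J_0)\cup T(q)$ uncovered.

**Definition 2.1.** A cover $X$ is **tight** if $\alpha(X)=3$. A **core** is a set $C\subseteq N\setminus J_0$ that covers $M(J_0)$ and has $\alpha(C)=3$. According to its size, a core is

- a *1-cover*, consisting of one column of $J_3$;
- a *2-cover*, consisting of one column of $J_1$ and one of $J_2$; or
- a *3-cover*, consisting of three columns of $J_1$.

Directly from the definition, $X\setminus J_0$ is a core for every tight cover $X$, and $J_0\cup C$ is a tight cover for every core $C$.

The family considered in [7] is obtained as follows. Given a nonempty $S\subseteq M$, let $N_0$ and $N_3$ be the sets of columns that are identically 0 and identically 1 on $S$, respectively. Among the other columns, choose a set $N_1$ of maximum cardinality in which no two columns together cover $S$. The inequality $\alpha^Sx\ge3$ has coefficients

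$$\alpha^S_j=\begin{cases} r&\text{if } j\in N_r,\ r=0,1,3,\\ 2&\text{otherwise.}\end{cases}\tag{2.1}$$

It is valid. Outside $N_0$, a set of weight at most 2 consists of no column, of one column not in $N_3$, or of two columns of $N_1$, so it does not cover $S$. We do not require $\alpha$ to have the form (2.1).

**Example 2.1.** Let

$$A=\begin{pmatrix}
1&1&0&0&0&0&1&0\\
1&0&1&0&0&0&1&0\\
1&0&0&1&0&0&1&0\\
0&1&1&0&1&1&1&0\\
0&1&0&1&1&1&1&0\\
0&0&1&1&1&1&1&0\\
0&0&0&0&1&0&0&1
\end{pmatrix}.$$

The minimal sets covering the first six rows are $\{7\}$, $\{1,5\}$, $\{1,6\}$ and the four triples in $\{1,2,3,4\}$. Hence

$$x_1+x_2+x_3+x_4+2x_5+2x_6+3x_7\ge3\tag{2.2}$$

is valid. It has $J_0=\{8\}$ and $M(J_0)=\{1,\dots,6\}$, and its cores are the seven sets just listed.

This inequality is not of the form (2.1) with $S=M(J_0)$. No two of the columns $2,\dots,6$ cover $S$, so (2.1) would have at least five coefficients equal to 1.

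## 3. Facets of $P_I(A)$ with coefficients in {0, 1, 2, 3}

The criterion is stated in terms of a graph and a family of vectors, both taken from [7].

**Definition 3.1.** The **2-cover graph** $G$ is the bipartite graph with sides $J_1$ and $J_2$ whose edges are the 2-covers. Let $D_1,\dots,D_k$ be the vertex sets of its components, isolated vertices included. Let $R$ be the matrix with $k$ columns that has, for each 3-cover $C$, the row

$$\bigl(|C\cap D_1|,\dots,|C\cap D_k|\bigr).$$

If $k=0$ or there are no 3-covers, $R$ has rank 0.

**Theorem 3.1.** *Let $P_I(A)$ be full dimensional, and let $\alpha x\ge3$ be valid, with $\alpha\in\{0,1,2,3\}^n$. This inequality defines a facet if and only if*

(i) *$R$ has rank $k$;*

(ii) *for each $q\in J_0$ with $T(q)\ne\emptyset$, some core covers $T(q)$;*

(iii) *each column of $J_3$ covers $M(J_0)$.*

**Proof.** By facts (1) and (2), the inequality defines a facet exactly when the incidence vectors of the tight covers span $\mathbb R^n$. Equivalently, $w=0$ is the only solution of

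$$w(X)=0\quad\text{for every tight cover }X.\tag{3.1}$$

For $t\in\mathbb R^k$, let $w^t$ be the vector equal to $t_i$ on $D_i\cap J_1$, to $-t_i$ on $D_i\cap J_2$, and to 0 on $J_0\cup J_3$. Then

$$w^t(C)=\begin{cases}0&\text{if $C$ is a 1-cover or a 2-cover,}\\ (Rt)_C&\text{if $C$ is a 3-cover.}\end{cases}\tag{3.2}$$

*Necessity.* The failure of any condition gives a nonzero solution of (3.1), because $X\setminus J_0$ is a core for every tight cover $X$.

- If (i) fails, choose $t\neq0$ with $Rt=0$. By (3.2), $w^t$ is a solution.
- If (ii) fails at $q$, every tight cover $X$ contains $q$, since otherwise $X\setminus J_0$ would cover $T(q)$. So $\alpha-3e_q$ is a solution, and its $q$th entry is $-3$.
- If (iii) fails at $j$, no tight cover $X$ contains $j$, since otherwise $X\setminus J_0=\{j\}$ would be a core. So $e_j$ is a solution.

*Sufficiency.* Validity forces $\alpha\neq0$, so $J_3\ne\emptyset$ or $k\ge1$. By (iii) or (i), respectively, a core exists.

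Let $w$ solve (3.1). For $q\in J_0$, choose a core $C$ that covers $T(q)$, using (ii) if $T(q)\ne\emptyset$ and taking any core otherwise. Both $J_0\cup C$ and $(J_0\setminus\{q\})\cup C$ are tight covers, so $w_q=0$. Thus $w$ vanishes on $J_0$, and

$$w(C)=w(J_0\cup C)=0\quad\text{for every core }C.$$

Apply this to the three kinds of core in turn.

- By (iii), the 1-covers give $w=0$ on $J_3$.
- The 2-covers give $w_j=-w_h$ on every edge $\{j,h\}$ of $G$. As each $D_i$ is connected and every edge joins $J_1$ to $J_2$, it follows that $w=w^t$ for some $t$.
- By (3.2), the 3-covers give $Rt=0$.

Now (i) yields $t=0$, and hence $w=0$. □

The theorem of [7] is the following special case.

**Corollary 3.1** ([7, theorem 3.3]). *Let $P_I(A)$ be full dimensional, and let $\alpha^Sx\ge3$ be given by (2.1), with $S=M(J_0)$. This inequality defines a facet if and only if*

(i) *there are $k$ 3-covers $C_1,\dots,C_k$ for which the vectors $(|C_l\cap D_1|,\dots,|C_l\cap D_k|)$, $1\le l\le k$, are linearly independent;*

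(ii) *for each $q\in J_0$ with $T(q)\neq\emptyset$, at least one of the following holds:*

- (a) *a column of $J_3$ covers $T(q)$;*
- (b) *a column of $J_1$ and a column of $J_2$ together cover $T(q)\cup M(J_0)$;*
- (c) *three columns of $J_1$ together cover $T(q)\cup M(J_0)$.*

**Proof.** By (2.1), every column of $J_3=N_3$ covers $S=M(J_0)$, so condition (iii) of theorem 3.1 holds. Condition (i) says that $R$ has rank $k$. Alternatives (a), (b) and (c) say that $T(q)$ is covered by a 1-cover, a 2-cover and a 3-cover, respectively. □

**Example 3.1.** In example 2.1 every row has at least two 1's. Hence $N$ and all the sets $N\setminus\{j\}$ are covers, and $P_I(A)$ is full dimensional.

The components of $G$ are $\{1,5,6\}$, $\{2\}$, $\{3\}$ and $\{4\}$. With its rows suitably ordered, $R$ is the $4\times4$ matrix with 0 on the diagonal and 1 elsewhere, which is nonsingular. The set $T(8)$ consists of the last row, which is covered by the core $\{1,5\}$. Finally, column 7 covers $M(J_0)$. By theorem 3.1, inequality (2.2) defines a facet, although corollary 3.1 does not apply to it.

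## 4. Conclusions

The proof in [7] rests on three preliminary results: a rank formula for the 2-covers (theorem 3.1 there), an elimination argument that adds the 3-covers (theorem 3.2), and a computation of coefficient sums (lemma 3.1). It then constructs $n$ points, with six cases for those indexed by $J_0$, and row-reduces the resulting block matrix.

The proof above uses none of these steps. Each column of $J_0$ is eliminated by comparing two covers that differ only in that column. The remaining equations leave one unknown for each component of $G$, and in these unknowns they read $Rt=0$. The construction (2.1) serves only to guarantee condition (iii). Once that condition is stated explicitly, the same argument decides, for a full-dimensional $P_I(A)$, whether any valid inequality $\alpha x\ge3$ with coefficients in $\{0,1,2,3\}$ defines a facet.

## References

[1] E. Balas and S.M. Ng, On the set covering polytope: I. All the facets with coefficients in {0, 1, 2}, Mathematical Programming 43(1989)57–69.

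[2] V. Chvátal, On certain polytopes associated with graphs, Journal of Combinatorial Theory B 18(1975)138–154.

[3] G. Cornuéjols and A. Sassano, On the 0, 1 facets of the set covering polytope, Mathematical Programming 43(1989)45–55.

[4] F. Lamothe, C. Contardo and M. Gruson, Tilted inequalities and facets of the set covering polytope: A theoretical analysis, Discrete Applied Mathematics (2024).

[5] F. Lamothe, C. Contardo and M. Gruson, report version of [4], Les Cahiers du GERAD G-2023-10, HEC Montréal, 2023.

[6] G.L. Nemhauser and L.A. Wolsey, *Integer and Combinatorial Optimization*, Wiley, New York, 1988.

[7] M. Sánchez-García, M.I. Sobrón and B. Vitoriano, On the set covering polytope: Facets with coefficients in {0, 1, 2, 3}, Annals of Operations Research 81(1998)343–356.

[8] A. Sassano, On the facial structure of the set covering polytope, Mathematical Programming 44(1989)181–202.

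[9] A. Saxena, On the set-covering polytope: I. All the facets with coefficients in {0, 1, 2, 3}, GSIA Working Paper, Carnegie Mellon University, 2004.
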